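# Finite Convergence of Lift-and-Project Methods. A view from active constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rey and Sagastizábal state that a Lift-and-Project (L&P) cutting-plane algorithm for mixed 0-1 programs stops after finitely many steps, provided each step yields a valid cut. Their normalization set is either a polyhedron or is given by a convex body containing the origin in its interior. We give a short proof for cuts that solve the cut generation problem: two such cuts that have the same active constraints and lie close together would contradict the optimality of the later one. For cuts read from the dual problem, the rule printed in their manuscript needs two corrections. Our proof covers the corrected rule, and a one-variable example shows that the statement is false if either correction is omitted.

**Keywords:** Lift-and-Project, cutting planes, normalization, finite convergence.

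**AMS Subject classification:** 90C11, 90C57, 90C25

## 1. Introduction and Motivation

This note concerns the mixed 0-1 program

$$
\min\{c^\top x:\ Ax\ge b,\ x\ge 0,\ x_j\in\{0,1\}\text{ for } j=1,\dots,p\},\qquad x\in\mathbb R^n. \tag{1}
$$

We suppose throughout that $c^\top x$ is bounded below on its continuous relaxation. The L&P method of Balas, Ceria and Cornuéjols [2] tightens this relaxation by cuts taken from a polyhedral cone. To select a cut, one maximizes its violation over the part of the cone that lies in a normalization set.

For polyhedral normalizations, finite convergence is proved in [2, Theorem 3.1] by counting basic solutions. A curved normalization offers infinitely many candidate cuts, so counting no longer suffices. Arbitrary norms were treated by Boyd [3] for Fenchel cuts and by Soares [9] for L&P cuts; for these two works we rely on the accounts in [6,7]. A related result appears in [6, Appendix A.2]. Rey and Sagastizábal [7, Theorem 5.4] pass from norms to convex bodies. Following [9], they dualize the cut generation problem and use a trigonometric estimate to bound from below the angle between two cuts that expose the same face.

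We replace this analysis by one elementary statement, Lemma 4.4. Its proof takes place in the cone of cuts and uses no duality, polar sets or angles. It needs only the Bolzano–Weierstrass theorem and one convex combination. Lemma 4.4 and the paragraph after it form the whole convergence proof.

Several ingredients are classical. The reduction to a fixed relaxation comes from [2]. Extracting two nearby iterates is the usual compactness argument for cutting planes, as in Kelley [5]. The fact that each face of a polyhedral dual set accounts for at most one cut is known in Benders decomposition; see, for instance, [10, Appendix A.2]. The step that we have not found elsewhere is the ascent direction in part (b) of Lemma 4.4.

One qualification is necessary. In its convex case, [7] reads the cut from a dual solution by a formula that omits a term, and it places no optimality condition on the coefficient vector. **Taken literally, that case of Theorem 5.4 is false** (Example 4.6). We prove it with the rule corrected, keeping all the normalization sets and the assumption of [7] that each step yields a cut. The correction changes nothing when the cuts have the support properties that the proof in [7] attributes to them (Remark 3.2).

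Sections 2 and 3 describe the cut generation problem and its dual form. Section 4 contains the theorem and its proof, followed by two complements: a criterion for the existence of cuts, and the example.

### 1.1. Notation and basic results

We write composite vectors as tuples. The support function of a nonempty compact convex set $B$ is $\sigma_B(z):=\max\{g^\top z: g\in B\}$. A polyhedral cone is the solution set of finitely many homogeneous linear inequalities. An inequality is *active* at a point if it holds there with equality.

The following standard facts are used only in Sections 3 and 4.1.

- **(F1)** A linear image of a polyhedron is a polyhedron. Every nonempty polyhedron is generated by finitely many points and directions [8, Theorems 19.1 and 19.3].
- **(F2)** If $\hat z$ minimizes a finite convex function over a convex set $U$, some subgradient $g$ at $\hat z$ satisfies $g^\top(z-\hat z)\ge0$ for all $z\in U$. The subgradients of $\sigma_B$ at $z$ are the points of $B$ attaining $\sigma_B(z)$ [8, Theorem 27.4 and Corollary 23.5.3].
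- **(F3)** If $Mw\ge q$, $w\ge0$ has no solution, some $\nu\ge0$ satisfies $M^\top\nu\le0$ and $q^\top\nu>0$ (Farkas' lemma).

## 2. Lift-and-Project cuts

Let $K=\{x\ge0:\tilde Ax\ge\tilde b\}$ be a relaxation of (1), given with its list of inequalities, and let $j\le p$. Append the row $-x_j\ge0$ to $\tilde Ax\ge\tilde b$ and call the result $A^0x\ge b^0$. Appending $x_j\ge1$ instead gives $A^1x\ge b^1$. With $\mu=(\mu^0,\mu^1)$, the cone of L&P cuts [1,2] is

$$
\Pi_j^*(K):=\{(\alpha,\beta,\mu):\ \alpha\ge (A^h)^\top\mu^h,\ \ \beta\le (b^h)^\top\mu^h,\ \ \mu^h\ge0\ \text{ for } h=0,1\}.
$$

This is system (11) of [7], with all multipliers collected in $\mu$. A point $u=(\alpha,\beta,\mu)$ represents the inequality $\alpha^\top x\ge\beta$. Its violation at an iterate $x^k$ is the linear form

$$
f_k(u):=\beta-\alpha^\top x^k .
$$

Given a normalization set $\Sigma$, the cut generation problem is

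$$
\max\{f_k(u):\ u\in\Pi_j^*(K)\cap\Sigma\}. \tag{2}
$$

The dimension of $\mu$ depends on $K$. We therefore allow $\Sigma$ to depend on $j$ and on the list describing $K$, but on nothing else.

## 3. Cuts from the dual problem

Let $\Sigma'$ be a compact convex set with $0\in\operatorname{int}\Sigma'$, and put

$$
\Sigma:=\{(\alpha,\beta,\mu):(\alpha,\mu)\in\Sigma'\}. \tag{3}
$$

For such sets, [7] works with a dual problem in place of (2). Let $U_j(K)$ consist of the pairs $(x,\varepsilon)$, with $\varepsilon=(\varepsilon^0,\varepsilon^1)\le0$, for which there are vectors $y^h\ge0$ and scalars $\lambda_h\ge0$ such that

$$
x=y^0+y^1,\qquad \lambda_0+\lambda_1=1,\qquad A^hy^h-\lambda_hb^h\ge\varepsilon^h\quad(h=0,1). \tag{4}
$$

By (F1), $U_j(K)$ is a polyhedron, and it is nonempty because $\varepsilon$ can be very negative. Problem (21) of [7] is

$$
\min\{\sigma_{\Sigma'}(x-x^k,-\varepsilon):\ (x,\varepsilon)\in U_j(K)\}. \tag{5}
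$$

Its objective is continuous and coercive, so it has a solution $(\hat x,\hat\varepsilon)$. Let $(\alpha^k,\mu^k)\in\Sigma'$ attain $\sigma_{\Sigma'}(\hat x-x^k,-\hat\varepsilon)$. The rule printed in [7] accepts any such pair and sets $\beta^k:={\alpha^k}^\top\hat x$. We use instead the following two conditions.

- **(R1)** The pair is chosen so that $(\hat x,\hat\varepsilon)$ minimizes ${\alpha^k}^\top x-{\mu^k}^\top\varepsilon$ over $U_j(K)$.
- **(R2)** The right-hand side is $\beta^k:={\alpha^k}^\top\hat x-{\mu^k}^\top\hat\varepsilon$.

Condition (R1) is the optimality condition for (5). By (F2) it can always be met, and it holds automatically when the attaining pair is unique.

Cuts obtained in this way also solve a problem of the form (2). Define

$$
\Gamma_j(K):=\{(\alpha,\beta,\mu):\ \alpha^\top x-\mu^\top\varepsilon\ge\beta\ \text{ for all }(x,\varepsilon)\in U_j(K)\}.
$$

This cone is polyhedral, since by (F1) only finitely many points and directions of $U_j(K)$ need to be tested.

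**Proposition 3.1.** *Under (R1) and (R2), the point $u^k=(\alpha^k,\beta^k,\mu^k)$ maximizes $f_k$ over $\Gamma_j(K)\cap\Sigma$.*

*Proof.* The two conditions give $u^k\in\Gamma_j(K)\cap\Sigma$. Every $u$ in this set satisfies

$$
f_k(u)\le\alpha^\top(\hat x-x^k)-\mu^\top\hat\varepsilon\le\sigma_{\Sigma'}(\hat x-x^k,-\hat\varepsilon)=f_k(u^k).\qquad\square
$$

**Remark 3.2.** The proof in [7] treats the printed cut as having two properties. The first is that its coefficients define a face of $U_j(K)$, which is (R1). The second is that the cut touches the disjunctive hull, that is, ${\alpha^k}^\top x={\alpha^k}^\top\hat x$ for some $(x,0)\in U_j(K)$.

When both hold, the printed cut is ours. Indeed, $U_j(K)$ is stable under decreasing $\varepsilon$, so (R1) forces $\mu^k\ge0$ and hence ${\mu^k}^\top\hat\varepsilon\le0$. Applying (R1) at $(x,0)$ gives the reverse inequality. The extra term in (R2) therefore vanishes.

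## 4. On the finite convergence of the algorithm

Let $K^1$ be the continuous relaxation of (1), with the bounds $x_i\le1$, $i\le p$, among its rows. A *$j$-cut* is a cut generated for the index $j$. We denote by $K_j^k$ the set $K^1$ with the $i$-cuts, $i\le j$, that were added before iteration $k$. Thus $K_0^k=K^1$, and the current relaxation is $K^k=K_p^k$.

**L&P algorithm** [2,7]. For $k=1,2,\dots$:

1. *Relaxation.* If $K^k$ is empty, stop. Otherwise compute an extreme point $x^k$ of $K^k$ minimizing $c^\top x$, and stop if $x^k_1,\dots,x^k_p\in\{0,1\}$.
2. *Cut generation.* Take the largest $j\le p$ with $0<x_j^k<1$. Compute $u^k=(\alpha^k,\beta^k,\mu^k)$ from $j$ and $K=K_{j-1}^k$.
3. *Update.* Add the $j$-cut ${\alpha^k}^\top x\ge\beta^k$ to obtain $K^{k+1}$.

We consider three ways of carrying out Step 2.

**Polyhedral case.** The set $\Sigma$ is a polyhedron, and $u^k$ is any solution of (2), basic or not.

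**Convex case.** The set $\Sigma$ is $\{u:Lu\in B\}$, where $L$ is a linear map and $B$ is a bounded convex set with $0\in\operatorname{int}B$. Again $u^k$ is any solution of (2). Deleting $\beta$ gives the sets (3), and keeping only $\alpha$ gives the normalizations $\|\alpha\|\le1$.

**Dual convex case.** The set $\Sigma$ is as in (3), and $u^k$ is obtained from (5) by (R1) and (R2).

**Remark 4.1.** The idea of the proof is as follows. A later iterate $x^l$ satisfies an earlier cut $u^k$, so $f_l(u^l-u^k)\ge f_l(u^l)$. If the difference $u^l-u^k$ is small, its double still satisfies the normalization and has at least twice the optimal violation. The double need not lie in the cone. However, when the two cuts have the same active constraints, a short step from $u^l$ towards it stays in the cone.

Our hypothesis is Assumption 5.2 of [7].

**Assumption 4.2.** Whenever Step 2 is reached, it produces an inequality that is violated by $x^k$ and holds at all feasible points of (1).

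**Theorem 4.3.** *In each of the three cases, under Assumption 4.2, the algorithm stops after finitely many iterations. If (1) is feasible, the last iterate is an optimal solution of (1).*

The proof rests on the next lemma.

**Lemma 4.4.** *Let $W\subseteq\mathbb R^N$ be one of the following:*

*(a) a polyhedron;*

*(b) a set $C\cap\Sigma$, where $C$ is a polyhedral cone and $\Sigma=\{u:Lu\in B\}$ is as in the Convex case.*

*Then there is no infinite sequence of linear forms $f_l$, with maximizers $u^l$ over $W$, such that*

$$
f_l(u^l)>0\ge f_l(u^k)\qquad\text{whenever }k<l. \tag{6}
$$

*Proof.* Suppose that such a sequence exists. Fix a finite system of linear inequalities describing $W$ in case (a), and a finite homogeneous one describing $C$ in case (b). Passing to a subsequence preserves (6), so we may assume that the same rows are active at every $u^k$. If these rows vanish on a vector $d$, then $u^l+td$ satisfies the whole system for all small $t>0$.

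(a) The active rows vanish on $d:=u^2-u^1$, so $u^2+td\in W$ for small $t>0$. By (6), $f_2(d)>0$, which contradicts the optimality of $u^2$.

(b) The bounded sequence $Lu^k$ has a convergent subsequence. Since $0\in\operatorname{int}B$, there are $k<l$ with $2(u^l-u^k)\in\Sigma$. Put

$$
d:=\tfrac12u^l-u^k .
$$

The active rows vanish on $u^k$ and $u^l$, hence on $d$. Thus $u^l+td\in C$ for small $t>0$. For $0<t\le2$, the convexity of $\Sigma$ gives

$$
u^l+td=\Big(1-\frac t2\Big)u^l+\frac t2\cdot 2(u^l-u^k)\in\Sigma .
$$

So $u^l+td\in W$ for small $t>0$. By (6), $f_l(d)>0$, which contradicts the optimality of $u^l$. $\square$

*Proof of Theorem 4.3.* Suppose that the algorithm never stops, and let $j$ be the smallest index for which infinitely many $j$-cuts are generated. From some iteration on, $K_{j-1}^k$ is a fixed system $K$. Each subsequent $j$-cut $u^l$ then maximizes $f_l$ over one fixed set. This set is $\Pi_j^*(K)\cap\Sigma$ in the first two cases and, by Proposition 3.1, $\Gamma_j(K)\cap\Sigma$ in the third. These cuts satisfy (6), because $x^l$ violates its own cut and satisfies all earlier ones. This contradicts Lemma 4.4.

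Finally, every $K^k$ contains the feasible set of (1). If that set is nonempty, the algorithm stops at a feasible point of (1) that minimizes $c^\top x$ over $K^k$, and this point is optimal. $\square$

### 4.1. Existence of cuts

The theorem is now proved. We add that Assumption 4.2 is automatic for the sets (3), so the failure to separate in [7, Example 5.8] does not occur under (R1) and (R2). The extreme point argument below is that of [2, Theorem 3.1].

**Proposition 4.5.** *If the normalization sets have the form (3), then Assumption 4.2 holds in both convex cases.*

*Proof.* Multiplying the inequalities in (4) by $\mu^h$ and adding shows that $\Pi_i^*(K)\subseteq\Gamma_i(K)$. If $x\in K$ and $x_i\in\{0,1\}$, then $(x,0)\in U_i(K)$, so $x$ satisfies every $i$-cut generated from $K$. As the relaxations decrease with $k$, we obtain

$$
x\in K_{i-1}^k\ \text{ and }\ x_i\in\{0,1\}\quad\Longrightarrow\quad x\in K_i^k. \tag{7}
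$$

Applying (7) for $i=1,\dots,p$ shows that all cuts are valid for (1).

Let $j$ and $K=K_{j-1}^k$ be as in Step 2. We claim that $(x^k,0)\notin U_j(K)$. Otherwise, (4) gives $y_j^0=0$ and $y_j^1=\lambda_1$, so $\lambda_1=x_j^k\in(0,1)$. The points $v^h:=y^h/\lambda_h$ lie in $K$ and satisfy $v_j^h=h$ and $x^k=\lambda_0v^0+\lambda_1v^1$. For $j<i\le p$, the condition $x_i^k\in\{0,1\}$ forces $v_i^h=x_i^k$. By (7) for $i=j,\dots,p$, both points lie in $K^k$. This is impossible, since $x^k$ is an extreme point of $K^k$.

In the Dual convex case, the claim gives $f_k(u^k)=\sigma_{\Sigma'}(\hat x-x^k,-\hat\varepsilon)>0$.

In the Convex case, apply (F3) to (4) with $(x,\varepsilon)=(x^k,0)$. This gives $u\in\Pi_j^*(K)$ with $f_k(u)>0$, and a small positive multiple of $u$ lies in $\Sigma$. The feasible points of (2) with $f_k\ge0$ form a compact set, since they satisfy $(\alpha,\mu)\in\Sigma'$ and $\alpha^\top x^k\le\beta\le(b^0)^\top\mu^0$. Hence (2) attains a positive maximum. $\square$

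### 4.2. Necessity of the two corrections

**Example 4.6.** Consider

$$
\min\{-x:\ -2x\ge-1,\ x\in\{0,1\}\},
$$

whose only feasible point is $0$. Describe $K^1=[0,\tfrac12]$ by the rows $-2x\ge-1$, $-x\ge-1$ and $x\ge0$. Every cut is generated from $K^1$. Suppose that $K^k=[0,s]$ with $0<s\le\frac12$, so that $x^k=s$.

Three of the inequalities in (4) read

$$
-y^0\ge e_1,\qquad -2y^1+\lambda_1\ge e_2,\qquad y^1-\lambda_1\ge e_3,
$$

where $e_1,e_2,e_3$ are components of $\varepsilon$. Adding them gives

$$
(s-x)-e_1-e_2-e_3\ge s .
$$

Hence, on $U_1(K^1)$, the vector $(x-s,-\varepsilon)$ has Euclidean norm at least $s/2$ and maximum norm at least $s/4$. Both bounds are attained at

$$
\hat x=\tfrac34s,\qquad \hat e_1=\hat e_2=\hat e_3=-\tfrac14s,
$$

with the other components of $\hat\varepsilon$ equal to zero. This point belongs to $U_1(K^1)$: take $y^0=s/4$, $y^1=s/2$, $\lambda_1=3s/4$ and $\lambda_0=1-3s/4$. The remaining rows of (4) then reduce to the nonnegativity of $1-5s/4$, $1-s$, $s/4$ and $s/2$.

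(i) *Omitting (R2).* Let $\Sigma'$ be the Euclidean unit ball. The solution of (5) and the attaining pair are unique, so (R1) holds. We have $\alpha^k=-\frac12$, the multipliers of $e_1,e_2,e_3$ equal $\frac12$, and the others vanish. The printed value $\beta^k=\alpha^k\hat x$ gives the cut $x\le\frac34s$. By contrast, (R2) gives $x\le0$, which solves the problem at once.

(ii) *Omitting (R1).* Let $\Sigma'$ be the $\ell_1$ unit ball, so that $\sigma_{\Sigma'}$ is the maximum norm. The pair $\alpha^k=-1$, $\mu^k=0$ attains the optimal value $s/4$. Both formulas for $\beta^k$ now give $x\le\frac34s$.

In both situations the cut $x\le\frac34s$ is valid and removes $x^k$, so Assumption 4.2 holds. Nevertheless,

$$
x^k=\tfrac12\left(\tfrac34\right)^{k-1}\qquad\text{for all }k,
$$

and the algorithm never stops. Situation (i) satisfies every hypothesis of [7, Theorem 5.4] as printed.

## 5. Concluding Remarks

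Given that each step yields a cut, finite convergence in our three cases follows from two facts. The cut is optimal over a set that eventually stops changing, and later iterates satisfy earlier cuts. The choice of an extreme point and of the largest fractional index is needed only to guarantee that a cut exists.

Lemma 4.4 makes no reference to disjunctions. It applies, for example, to the deepest Benders cuts of Hosseini and Turner, whose finite convergence is proved in [4, Theorem 3] for piecewise linear normalizations. Those cuts maximize a linear violation over a polyhedral cone, subject to a norm bound on a linear image of the multipliers. Part (b) of the lemma shows that only finitely many are generated, whatever the norm, provided the maxima are attained.

## References

[1] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

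[2] E. Balas, S. Ceria, and G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0-1 programs. *Mathematical Programming*, 58:295–324, 1993.

[3] E. A. Boyd. On the convergence of Fenchel cutting planes in mixed-integer programming. *SIAM Journal on Optimization*, 5:421–435, 1995.

[4] M. Hosseini and J. Turner. Deepest cuts for Benders decomposition. arXiv:2110.08448, 2021.

[5] J. E. Kelley. The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics*, 8:703–712, 1960.

[6] F. Lamothe, A. Haït, E. Rachelson, C. Contardo, and B. Gendron. On the integration of Dantzig-Wolfe and Fenchel decompositions via directional normalizations. arXiv:2303.15573, 2023.

[7] P. A. Rey and C. A. Sagastizábal. Normalizations in Lift-and-Project methods. A view from Convex Analysis. Manuscript. All numbering and comments above refer to this version.

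[8] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[9] J. Soares. *Disjunctive convex programming*. PhD thesis, Columbia University, 1998.

[10] GPU-accelerated Benders decomposition with optimal transport subproblems. arXiv:2612.32874, 2026.
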